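# THE NEAR–FAR PROBLEM FOR RANDOMLY INITIALIZED WIRTINGER FLOW: A $\kappa^4$ BARRIER AND ITS REMOVAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Normalized Wirtinger flow for blind deconvolution and demixing has a local rate that does not depend on the condition number $\kappa$ of the sources. Experiments have suggested that the same is true from a random start. We show that it is not. For signals of dimension $K$, we construct incoherent instances with $m=\kappa^{4-\epsilon}K$ samples on which the flow, started in random directions at the true scales, stalls for a time polynomial in $\kappa$. The exponent four matches the best known sufficient condition. The stall occurs because the weak sources jointly absorb a frequency band of the strong one. We then prove that a geometrically decaying damping term removes the barrier. For $n$ sources of coherence $\mu$, the damped iteration converges to the truth from a random start when $m\ge K\,\mathrm{poly}(n,\mu,\log(m\kappa))$. It uses a constant step size, its rate is independent of $\kappa$, and its finite-accuracy guarantee also covers noise and inactive sources.

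## 1 INTRODUCTION

Blind deconvolution and demixing (BDD) asks for $n$ pairs of vectors $h_i^\star,x_i^\star\in\mathbb C^K$, given
$$y_j=\sum_{i=1}^n b_j^{\mathsf H}h_i^\star x_i^{\star\mathsf H}a_{ij}+\omega_j,\qquad 1\le j\le m. \tag{1}$$
The $a_{ij}\sim\mathcal{CN}(0,I_K)$ are independent, $B=[b_1,\dots,b_m]^{\mathsf H}$ consists of the first $K$ columns of the unitary DFT matrix, and $\omega$ is a fixed noise vector. In a wireless uplink, $h_i^\star$ is the channel of user $i$ and $x_i^\star$ is its message. Write $\sigma_i=\|h_i^\star\|=\|x_i^\star\|$. Near and far users arrive with very different powers, so $\kappa=\max_i\sigma_i/\min_i\sigma_i$ can be large. It is infinite when a user is silent.

Anonymous (2027) analyzed normalized Wirtinger flow from a random start for one source with $m\gtrsim K^3\log^{11}m$. For several sources, that paper gives a local contraction factor free of $\kappa$, observes the same insensitivity from random starts for $\kappa\le5$, and leaves a global guarantee open. We show that such a guarantee fails at near-linear sample size, and that it holds after one change to the step size.

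### 1.1 RELATED WORKS

Convex programs solve the noiseless problem at sample sizes independent of $\kappa$, but they optimize over $K\times K$ matrices (Ahmed et al., 2014; Ling & Strohmer, 2017; Jung et al., 2018). Guarantees for spectrally initialized gradient methods are polynomial in $\kappa$ (Ling & Strohmer, 2019; Dong & Shi, 2018). So is a recent guarantee for modulated inputs (Hameed & Ahmed, 2026).

The closest results are those of Dong & Shi (2019) and Dong et al. (2020). They show that randomly initialized Wirtinger flow with step $\eta\asymp1/n$ reaches the local region in $O(\eta^{-1}\log K)$ iterations, provided that
$$m\gtrsim\mu^2n^2\kappa^4K\log^{12}m. \tag{2}$$
Their analysis starts each source at its true norm (Dong et al., 2020, conditions (30b)–(30c)), as does Figure 6 of Anonymous (2027). We know of no earlier proof that the normalized method needs any power of $\kappa$.

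Preconditioning removes the condition number from the local rate in low-rank estimation (Tong et al., 2021). Damped preconditioners were studied by Zhang et al. (2021) and, from a small random start, by Xu et al. (2023). We borrow geometric decay of the damping from Zhang et al. (2024), who prove local convergence for symmetric matrix sensing. These analyses of damping assume a restricted isometry property, which fails for (1) when $m\ll K^2$.

Our incoherence argument uses the leave-one-out method of Ma et al. (2018). Chen et al. (2019) protect a small initial signal using random signs in the data. We use a sign symmetry of the initial point for the same purpose.

### 1.2 MAIN CONTRIBUTIONS

- We prove that $\kappa^{4-\epsilon}K$ samples do not suffice for fast global convergence of the undamped flow, even with arbitrary polynomial factors in $n$ and $\mu$.
- We identify the cause: the weak estimates lose incoherence and fit a band of the strong source. A monotonicity formula controls this nonlinear phase.
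- We prove global convergence of a damped iteration with sample size linear in $K$ up to logarithms and polylogarithmic in $\kappa$. It needs no projection, penalty or spectral initialization.

## 2 WIRTINGER FLOW WITH AND WITHOUT DAMPING

Let $A_i$ have rows $a_{ij}^{\mathsf H}$, and set $\mathcal A_i(Z)_j=b_j^{\mathsf H}Za_{ij}$. The adjoint is $\mathcal A_i^*(e)=B^{\mathsf H}\operatorname{diag}(e)A_i$. Using unit vectors, write
$$X_i=h_ix_i^{\mathsf H}=\rho_iu_iv_i^{\mathsf H},\qquad X_i^\star=h_i^\star x_i^{\star\mathsf H}=\sigma_i^2u_i^\star v_i^{\star\mathsf H},$$
where $u_i=h_i/\|h_i\|$ and $v_i=x_i/\|x_i\|$. Put $e=y-\sum_i\mathcal A_i(X_i)$ and $G_i=\mathcal A_i^*(e)$. The Wirtinger gradients of $\|e\|^2$ are $-G_ix_i$ and $-G_i^{\mathsf H}h_i$. Given damping levels $\lambda_t\ge0$, the update is
$$h_i^+=h_i+\eta_i\frac{G_ix_i}{\|x_i\|^2},\qquad x_i^+=x_i+\eta_i\frac{G_i^{\mathsf H}h_i}{\|h_i\|^2},\qquad \eta_i=\frac{\eta\rho_i}{\rho_i+\lambda_t}. \tag{3}$$

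**Algorithm 1** Wirtinger flow for BDD with optional damping

1. Draw all $u_i^0,v_i^0$ independently and uniformly from the unit sphere of $\mathbb C^K$.
2. Given radii $r_i>0$, set $(h_i^0,x_i^0)=r_i(u_i^0,v_i^0)$.
3. For $t=0,1,\dots$, apply (3) to all sources simultaneously.

Taking $\lambda_t=0$ gives the method of Anonymous (2027) and Dong et al. (2020). Its limit as $\eta\to0$ is the *undamped flow*
$$\dot h_i=G_ix_i/\|x_i\|^2,\qquad \dot x_i=G_i^{\mathsf H}h_i/\|h_i\|^2, \tag{4}$$
which is defined until some factor vanishes. One unit of time corresponds to $1/\eta$ iterations.

## 3 MAIN RESULTS: A BARRIER AND ITS REMOVAL

We scale the data so that $\max_i\sigma_i\le1$. The coherence is $\mu=\sqrt m\max_i\|Bu_i^\star\|_\infty$.

**Theorem 1** (The undamped flow stalls). *Fix $0<\alpha\le1/20$. Let $m=K^2$ and $K^{1/4+\alpha}\le\kappa\le K^{1/\alpha}$. For large $K$ there is a noiseless instance with $n,\mu\le K^\alpha$, $\sigma_1=1$ and $\sigma_2=\dots=\sigma_n=1/\kappa$ that has the following property. If $|r_i/\sigma_i-1|\le K^{-1/3}$ for all $i$, then with probability $1-o(1)$ the flow (4) satisfies*
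$$\|X_1(t)-X_1^\star\|_{\rm F}\ge K^{-1/2},\qquad \max_{i\ge2}\frac{\|X_i(t)-X_i^\star\|_{\rm F}}{\|X_i^\star\|_{\rm F}}\ge K^\alpha \tag{5}$$
*at every time $1\le t\le K^{\alpha/50}$ at which it is defined. The first inequality also holds for $t\le1$.*

**Corollary 2.** *On the same instance, draw $h_i^0,x_i^0\sim\mathcal{CN}(0,\sigma_i^2I_K/K)$ independently and take $\lambda_t=0$. There is $\eta_0>0$, depending on the instance, such that for $\eta\le\eta_0$, with probability $1-o(1)$, every iterate with index between $1/\eta$ and $K^{\alpha/50}/\eta$ satisfies (5).*

**Theorem 3** (The damped iteration converges globally). *There are numerical constants $c,C,C_0>0$ with the following property. Let $0<\varepsilon<1$ and $M\ge\max\{n,\mu,\log(m/\varepsilon),C_0\}$. Assume*
$$m\ge M^{C_0}K,\qquad K\ge C_0\log m,\qquad \|\omega\|_\infty\le M\varepsilon/\sqrt m.$$
*Run Algorithm 1 with $\sigma_i/m^3\le r_i\le2$, $1/M\le\eta\le c$ and*
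$$\lambda_t=2(1-\eta/\Lambda)^t,\qquad \Lambda=C_0\log m.$$
*Let $T$ be the first index with $\lambda_T\le\varepsilon$. With probability at least $1-1/M$,*
$$\max_i\|X_i^t-X_i^\star\|_{\rm F}\le C\lambda_t,\qquad 0\le t\le T. \tag{6}$$

*Proof.* Appendices A–D prove Theorem 1 and Corollary 2. Appendices E–F prove Theorem 3. □

These statements have three consequences.

- Theorem 3 has no lower bound on the strengths, and $\sigma_i=0$ is allowed. The choice $r_i=1$ needs no knowledge of individual strengths.
- Accuracy $\varepsilon$ takes $O(\log m\log(2/\varepsilon))$ iterations at a constant step size. Taking $\varepsilon=\varepsilon'/\kappa^2$ gives every source relative error $O(\varepsilon')$.
- For small $\alpha$, both theorems apply to the same instance and the same initial point. The damped method needs $O(\log^2\kappa)$ iterations, while the undamped flow needs time $\kappa^{\Omega(1)}$.

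**Remark 4** (The exponent four). *Fix $\epsilon,C>0$, and take $\kappa=K^{1/4+\alpha}$ with $\alpha$ small. The instance of Theorem 1 then has $m\ge(n\mu\log m)^C\kappa^{4-\epsilon}K$. No guarantee that covers this initialization and all small step sizes, with $\eta^{-1}\operatorname{polylog}(m)$ iterations, can therefore lower the power of $\kappa$ in (2).*

## 4 WHY NORMALIZATION FAILS AND DAMPING WORKS

This section is informal. In the population limit the sources decouple, so the stall is a finite-sample effect.

### 4.1 THE UNDAMPED FLOW: CAPTURE OF A BAND

While the strong source is unresolved, its residual adds to each weak $G_i$ a random matrix of norm about $\nu=\mu\sqrt{K/m}$. Under (4), the directions $(u_i,v_i)$ run the power method on this matrix at speed $\nu/\rho_i$. Initially $\rho_i=\kappa^{-2}$, so the speed exceeds one when $m\lesssim\mu^2\kappa^4K$.

We give the strong filter a spectral plateau on a set $S$ of far fewer than $nK$ frequencies. The leading left singular vectors are concentrated on $S$, so the weak filters localize there. Together the weak sources have enough parameters to fit the data on $S$, and they do so before the strong source has moved. Little residual is left on $S$, and the strong source receives almost no gradient from which to learn its plateau.

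### 4.2 THE DAMPED ITERATION: ONE SCALE AT A TIME

With damping, all errors stay of order $\lambda_t$. Up to powers of $M$, the interference has size $\lambda_t\sqrt{K/m}$. It is divided by at least $\lambda_t$, so a weak source keeps its random direction until $\lambda_t$ approaches $\sigma_i^2$. Its own signal then aligns it with the truth. The main task is to preserve an overlap of order $K^{-1/2}$ while the stronger sources pass through their unstable phases.

## 5 EXTENSION TO EXACT RECOVERY

When all sources are active, the sample size need not grow with the target accuracy.

**Corollary 5.** *In Theorem 3, suppose that $\omega=0$ and $\varepsilon=\min_i\sigma_i^2/m^2>0$. Then (6) holds for all $t\ge0$. In particular, if $\max_i\sigma_i=1$, then $K(n\mu\log(m\kappa))^{C}$ samples suffice for convergence to the truth at a rate independent of $\kappa$.*

The proof is at the end of Appendix F.

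## 6 CONCLUSION AND LIMITATIONS

Normalization removes $\kappa$ from the local rate of Wirtinger flow, but not from its global sample requirement. Decaying damping reduces the latter dependence from a fourth power to a polylogarithm.

The lower bound concerns the flow and sufficiently small steps, started at the true scales. It uses a growing number of sources, and its stall exponent is small. We do not prove failure for two sources, for a prescribed constant step, or from a common large radius. The exponent $C_0$ is not optimized, so (2) remains better in $n$ and $\mu$ when $\kappa$ is bounded. The noise bound in Theorem 3 is a stability statement and is not claimed to be minimax.

## A COMMON TOOLS

We write $\odot$ for the entrywise product and $\|\cdot\|_*$ for the nuclear norm. With cyclic distance on indices, the projection $P=BB^{\mathsf H}$ satisfies
$$|P_{jl}|\le \frac{C}{m/K+|j-l|},\qquad \|P\|_{\infty\to\infty}\le C\log m. \tag{7}$$
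Sampling errors are described by the form
$$Q_{ik}(g,x;h,x')=\sum_j\overline{(Bg)_j}(Bh)_j\chi_j,\qquad \chi_j=(A_ix)_j\overline{(A_kx')_j}-1_{i=k}\,x'^{\mathsf H}x. \tag{8}$$
It equals $g^{\mathsf H}[(\mathcal A_i^*\mathcal A_k-1_{i=k}I)(hx'^{\mathsf H})]x$. We call $g,h$ its *filter arguments* and $x,x'$ its *signal arguments*.

For unit vectors let $p=u^{\star\mathsf H}u$ and $q=v^{\star\mathsf H}v$. The *alignment* $\psi=\operatorname{Re}(\bar pq)$ has gradient $\nabla\psi=(qu^\star-\psi u,\ pv^\star-\psi v)$ on the product of spheres, and
$$\|uv^{\mathsf H}-u^\star v^{\star\mathsf H}\|_{\rm F}^2=2(1-\psi),\qquad \|\nabla\psi\|^2=|p|^2+|q|^2-2\psi^2\ge2\psi(1-\psi). \tag{9}$$
Each block of $\nabla\psi$ has squared norm at most $2(1-\psi)$.

We use the following standard inequalities (Tropp, 2012; Koltchinskii & Lounici, 2017). The last three fail with probability at most $m^{-10}$.

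- *Bernstein.* For independent centered $\chi_j$ of bounded subexponential norm, $|\sum c_j\chi_j|\le C(\sqrt t\|c\|_2+t\|c\|_\infty)$ with probability at least $1-4e^{-t}$.
- *Matrix Bernstein.* A sum of $m$ independent centered $K\times K$ matrices has norm at most $C(v\sqrt{\log m}+L\log^2m)$, if its matrix variance is at most $v^2$ and the norms of the summands have subexponential norm at most $L$.
- *Matrix Chernoff.* Independent positive semidefinite $m\times m$ matrices $Z_i$ of norm at most $L$ satisfy $\|\sum Z_i\|\le C(\|\sum\mathbb EZ_i\|+L\log m)$.
- *Covariance.* If $\|\Sigma\|\le2$ and $\operatorname{tr}\Sigma+\log m\le K$, the sample covariance of $K$ independent $\mathcal{CN}(0,\Sigma)$ vectors is within $C\sqrt{(\operatorname{tr}\Sigma+\log m)/K}$ of $\Sigma$.

**Lemma 6.** *Let $z$ be uniform on a product of unit spheres of $\mathbb C^K$. Let $\mathcal G=-\mathcal G$, and let $\phi:\mathcal G\to\mathbb C$ be odd and $L$-Lipschitz. Then $\mathbb P(z\in\mathcal G,\ |\phi(z)|>Lt/\sqrt K)\le4e^{-ct^2}$.*

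*Proof.* Extend the real and imaginary parts to $L$-Lipschitz functions on the whole product, and take their odd parts. These agree with the originals on $\mathcal G$ and have mean zero. Any real $L$-Lipschitz function on such a product deviates from its mean by more than $Lt/\sqrt K$ with probability at most $2e^{-ct^2}$ (Ledoux, 2001). □

## B THE HARD INSTANCE

In Appendices B–D, $\tilde O$ hides powers of $\log K$, constants may depend on $\alpha$, and $T=K^{\alpha/50}$. Random statements hold with probability $1-o(1)$, simultaneously for all sources. Set
$$W=\lfloor K^{\alpha/5}\rfloor,\qquad n=W^5,\qquad n'=n-1,\qquad \nu=W^3/\sqrt K.$$
Then $W\le K^{1/100}$, $T\sim W^{1/10}$ and $\kappa^{-2}\le\nu W^{-13}$.

Let $F$ be the Fejér mean of degree $d=\lfloor(K-1)/2\rfloor$ of the indicator of $[-W/2K,W/2K]\subset\mathbb R/\mathbb Z$. Put $F_j=F(j/m)$ and $S=\{j:|j|\le WK/2\}$, with frequencies indexed modulo $m$. Positivity and quadratic decay of the Fejér kernel give
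$$0\le F_j\le1,\qquad \sum_j|F_j-1_S(j)|=\tilde O(K).$$
Let $h^\circ$ be the unit impulse at tap $d$, counting from zero. Since $F$ has degree $d$, some $g\in\mathbb C^K$ satisfies $Bg=W^3F\odot Bh^\circ$. Define
$$h_1^\star=c_0h^\circ+g,\qquad X^\circ=c_0h^\circ v_1^{\star\mathsf H},$$
where $c_0=1-o(1)$ makes $\|h_1^\star\|=1$. Take $u_i^\star=h^\circ$ for $i\ge2$, and fix the $v_i^\star$ arbitrarily. Then $\mu\le W^3+1$.

Let $\Theta=B^{\mathsf H}\operatorname{diag}(F^2)B$, and let $\Pi$ project onto its eigenvalues at least $1/2$. We use the trace argument of Landau (1967). The matrix $\Theta$ is within $\tilde O(1)$ of $\Theta_S=B^{\mathsf H}\operatorname{diag}(1_S)B$ in nuclear norm. By (7),
$$\operatorname{tr}(\Theta_S-\Theta_S^2)=\sum_{j\in S,\,l\notin S}|P_{jl}|^2=O(\log K).$$
Consequently
$$\|\Theta-\Pi\|_*\le2\operatorname{tr}(\Theta-\Theta^2)=\tilde O(1),\qquad \operatorname{tr}\Theta,\ \operatorname{tr}\Pi=W+\tilde O(1). \tag{10}$$

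The plateau contributes $w=\mathcal A_1(gv_1^{\star\mathsf H})$ to the data. Put $\beta=\|w\|$ and, for $i\ge2$,
$$Y_i=\mathcal A_i^*(w)/\nu,\qquad \mathcal D_i=\mathcal D(Y_i),\qquad\text{where } \mathcal D(Z)=\begin{pmatrix}0&Z\\Z^{\mathsf H}&0\end{pmatrix}.$$
Let $U=\operatorname{span}(h^\circ,u_1^0)$ and $U'=\operatorname{span}(v_1^\star,v_1^0)$. Every unit $u\in U$ has $\|Bu\|_\infty=\tilde O(1/K)$. Since $\|Bg\|_1=O(W^4)$, it follows that $\|P_Ug\|=\tilde O(W^4/K)$.

**Lemma 7.**

*(a) For all $Z$ and $e$, $\|\mathcal A_i(Z)\|\le C\|Z\|_*$ and $\|\mathcal A_i^*(e)\|\le C\|e\|$. For unit arguments, $|Q_{ik}|=\tilde O(K^{-1/2})$ if a filter argument lies in $U$. Moreover, $|Q_{11}|=\tilde O(1/K)$ if both filter arguments lie in $U$ and both signal arguments lie in $U'$.*

*(b) $\|Y_iY_i^{\mathsf H}-\Theta\|\le W^{-3}$. Each of $\|Y_i\|_{\rm F}^2$, $\beta^2/\nu^2$ and $\|g\|^2/\nu^2$ equals $W+\tilde O(1)$.*

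*Proof.* (a) The weights in (8) have $\ell_2$ norm at most $K^{-1/2}$ and $\ell_\infty$ norm at most $1/K$. Bernstein's inequality with $t=CK$, on $1/8$-nets of the four arguments, gives $|Q_{ik}|\le C$. This implies the first two claims. If a filter argument lies in $U$, both norms improve by $\tilde O(K^{-1/2})$. For the last claim the nets have constant size, so $t=C\log K$ suffices.

(b) Given $w$, the columns of $Y_i$ are independent $\mathcal{CN}(0,\Theta_w/K)$, where $\Theta_w=B^{\mathsf H}\operatorname{diag}(F^2|A_1v_1^\star|^2)B$. Matrix Bernstein gives $\|\Theta_w-\Theta\|=\tilde O(K^{-1/2})$. The covariance bound gives $\|Y_iY_i^{\mathsf H}-\Theta_w\|=\tilde O(\sqrt{W/K})$. Finally $\beta^2=\nu^2\operatorname{tr}\Theta_w$ and $\|g\|^2=\nu^2\operatorname{tr}\Theta$, and the random traces concentrate by Bernstein's inequality. □

The next lemma describes the directions selected by the power method. Its last part says that their outputs add up to nearly a multiple of $w$.

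**Lemma 8.** *There are independent $\tilde u_i\sim\mathcal{CN}(0,\Pi/W)$, $i\ge2$, independent of all $A_k$, such that $\tilde v_i=Y_i^{\mathsf H}\tilde u_i$ and $\tilde z_i=(\tilde u_i,\tilde v_i)$ satisfy the following.*

*(a) If $e^{2s}=KW$, then $e^{s\mathcal D_i}(u_i^0,v_i^0)=\frac W{\sqrt2}\big(\tilde z_i+\tilde O(W^{-1/2})\big)$.*

*(b) Both halves of $\tilde z_i$ have norm $1+\tilde O(W^{-1/2})$. Also $\|(I-\mathcal D_i)\tilde z_i\|=\tilde O(W^{-1/2})$ and $\tilde z_i^{\mathsf H}(I-\mathcal D_i)\tilde z_i=\tilde O(1/W)$.*

*(c) Whenever $\max_i\|(u_i,v_i)-\tilde z_i\|=\tilde O(W^{-1/2})$,*
$$\sum_{i\ge2}\mathcal A_i(u_iv_i^{\mathsf H})=\frac{n'}{\nu W}\big(w+\tilde O(\nu)\big).$$

*Proof.* (a) Drop the index $i$. Let $H=e^{s(\mathcal D-I)}$ and $V=\binom{\Pi}{Y^{\mathsf H}\Pi}$. The largest $\operatorname{tr}\Pi$ singular values of $Y$ are at most $1+W^{-3}$. By (10) and Lemma 7(b), the others are less than one and have sum of squares $\tilde O(1)$. Since $e^{2s(x-1)}\le e^{2-2s}+s^2x_+^2$ for $x\le1$, we obtain $\|H\|_{\rm F}^2\le W+\tilde O(1)$.

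The same two estimates give $\|VV^{\mathsf H}/2\|_{\rm F}^2\le W+\tilde O(1)$. They also show that $\operatorname{tr}V^{\mathsf H}V$ and $\operatorname{tr}V^{\mathsf H}\mathcal DV$ both equal $2W+\tilde O(1)$. The inequality $e^x\ge1+x$ then gives $\operatorname{tr}V^{\mathsf H}HV\ge2W-\tilde O(1)$. Expanding the square,
$$\|H-VV^{\mathsf H}/2\|_{\rm F}=\tilde O(1).$$

Realize $u^0,v^0$ as the normalized halves of $z\sim\mathcal{CN}(0,I_{2K}/K)$. Then $\|(u^0,v^0)-z\|=\tilde O(K^{-1/2})$, so $H(u^0,v^0)=\frac12VV^{\mathsf H}z+\tilde O(K^{-1/2})$. Inverting on the range of $\Pi$, define
$$\tilde u=\sqrt{K/W}\,(V^{\mathsf H}V)^{-1/2}V^{\mathsf H}z.$$
Its conditional law given all $A_k$ is $\mathcal{CN}(0,\Pi/W)$. Since $\|(V^{\mathsf H}V)^{1/2}-\sqrt2\,\Pi\|_{\rm F}=\tilde O(1)$ and $V\tilde u=\tilde z$, part (a) follows.

(b) Use $(I-\mathcal D)\tilde z=((I-YY^{\mathsf H})\tilde u,0)$, Gaussian concentration, (10) and Lemma 7(b).

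(c) Put $c=\bar w\odot B\tilde u/\nu$, so that $A\tilde v=AA^{\mathsf H}c$. We have
$$\|B\tilde u\|_\infty^2=\tilde O\Big(\frac1{WK}\Big),\qquad \|c\|_\infty^2=\tilde O\Big(\frac1{WK^2}\Big),\qquad \|c\|^2=\tilde O\Big(\frac1K\Big).$$
Given $w$ and $\tilde u$, the vector $A\tilde v$ has mean $Kc$ and covariance $K\|c\|^2I$. Thus, given $w$, the output $\mathcal A(\tilde u\tilde v^{\mathsf H})=B\tilde u\odot\overline{A\tilde v}$ has second moment $\tilde O(1)$ and mean $w\odot\pi/(\nu W)$, where $\pi_j=Kb_j^{\mathsf H}\Pi b_j\in[0,1]$. By (10), $\sum_jF_j^2(1-\pi_j)=\tilde O(K)$, so $\|w\odot(1-\pi)\|=\tilde O(\nu)$. By Chebyshev's inequality, the sum over $i$ fluctuates by $\tilde O(\sqrt n)\le n/W$. This proves (c) at the points $\tilde z_i$.

Now perturb these points. By Lemma 7(a), the quadratic terms contribute $\tilde O(n/W)$. The linear term of source $i$ is a complex-linear map $J_i$ of $(\Delta u,\overline{\Delta v})$, with $\|J_i\|\le C$ and
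$$J_iJ_i^*=\operatorname{diag}(\overline{A\tilde v})\,P\operatorname{diag}(A\tilde v)+\operatorname{diag}(B\tilde u)\,\overline{AA^{\mathsf H}}\operatorname{diag}(\overline{B\tilde u}).$$
Its conditional mean has norm at most $K^2\|c\|_\infty^2+\|c\|^2+K\|B\tilde u\|_\infty^2=\tilde O(1/W)$. Truncating to the event $\|J_i\|\le C$ only lowers this mean. Matrix Chernoff therefore gives $\|\sum J_iJ_i^*\|=\tilde O(n/W)$. The stacked perturbation has squared norm $\tilde O(n/W)$, so the linear terms also contribute $\tilde O(n/W)$. □

## C THE STRONG SOURCE

The flow (4) preserves $\|h_i\|/\|x_i\|$. With $z_i=(h_i,x_i)$ and equal initial norms, it satisfies
$$\dot z_i=\mathcal D(G_i)z_i/\rho_i,\qquad \dot X_i=G_iv_iv_i^{\mathsf H}+u_iu_i^{\mathsf H}G_i,\qquad \dot\rho_i=2\operatorname{Re}u_i^{\mathsf H}G_iv_i. \tag{11}$$
All statements below refer to times at which the flow is defined.

Let $\hat y=\sum_{i\ge2}\mathcal A_i(X_i)$ be the output of the weak estimates, and let $\xi=P_U^\perp h_1$. To learn the plateau, the strong source must make $\|\xi\|$ comparable to $\beta$. Define
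$$e_{\rm loc}=w-\hat y-\mathcal A_1(\xi x_1^{\mathsf H})+\sum_{i\ge2}\mathcal A_i(X_i^\star),\qquad E=\|e_{\rm loc}\|^2.$$
Then $e-e_{\rm loc}=\mathcal A_1(X^\circ-P_UX_1)$. Initially $\xi=0$ and $\sqrt E\le2\beta$.

**Lemma 9.** *The following holds on an event of probability $1-o(1)$ that does not involve the weak initial directions. We have $\rho_1\le2$ on $[0,T]$. If $W^{-1/8}\le\epsilon\le2$ and $\sqrt{E(t')},\|\xi(t')\|\le\epsilon\beta$, then for $t'\le t\le T$,*
$$\sqrt{E(t)}\le K^{o(1)}\epsilon\beta,\qquad \|\xi(t)\|\le\|\xi(t')\|+K^{o(1)}\epsilon\beta\,(t-t').$$

*Proof.* We argue while $\rho_1\le2$ and $\sqrt E+\|\xi\|\le W\beta$. Equation (13) below, and the conclusion with $t'=0$ and $\epsilon=2$, improve both bounds. They therefore hold throughout.

*Step 1: size of the interference.* By Lemma 7(a),
$$G_i=\mathcal A_i^*(e_{\rm loc})+1_{i=1}(X^\circ-P_UX_1)+\tilde O(K^{-1/2}). \tag{12}$$
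Hence $\|G_i\|\le CW\beta$ for $i\ge2$, and $\sum_{i\ge2}\rho_i\le CnTW\beta\le K^{-0.4}$. The matrix $N=G_1-X^\circ+X_1$ also has norm at most $K^{-0.4}$. Let $\psi$ be the alignment of $(u_1,v_1)$ with $(h^\circ,v_1^\star)$. Then
$$\dot\rho_1=2(c_0\psi-\rho_1)+O(K^{-0.4}). \tag{13}$$

*Step 2: the path of $x_1$.* Put $I(t)=\int_0^t\rho_1^{-1/2}$. We claim that
$$\rho_1\ge c/\log K,\qquad \int_0^T(1+I)\|\dot x_1\|\,dt\le C\sqrt{\log K}. \tag{14}$$
In the clock $ds=dt/\rho_1$, the vector $\hat z=e^tz_1$ solves $\hat z'=\mathcal D(X^\circ+N)\hat z$. Let $\zeta_\pm$ be its coordinates along $(h^\circ,\pm v_1^\star)/\sqrt2$. With probability $1-o(1)$, $|\zeta_\pm(0)|=\tilde O(K^{-1/2})$ and $|\zeta_+(0)|\ge K^{-0.6}$. Define $s_*=O(\log K)$ by $|\zeta_+(0)|e^{c_0s_*}=10$.

Consider $s\le s_*$, for as long as $|\zeta_+|\le20$. The matrix $\mathcal D(X^\circ)$ has eigenvalues $\pm c_0$ in these two directions and vanishes on their complement. Thus $\zeta_-=\tilde O(K^{-0.4})$, and the complementary part of $\hat z$ moves by $\tilde O(K^{-0.4})$. In particular, $\|\hat z\|\asymp1$ and $\hat z$ is within $\tilde O(K^{-0.4})$ of $U\times U'$. Now
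$$N=gv_1^{\star\mathsf H}+(\mathcal A_1^*\mathcal A_1-I)(X_1^\star-X_1)+\sum_{i\ge2}\mathcal A_1^*\mathcal A_i(X_i^\star-X_i).$$
Split $X_1^\star-X_1$ into its compression to $U,U'$ and a remainder of nuclear norm $\tilde O(K^{-0.4})$. Lemma 7(a) gives $\|P_UNP_{U'}\|=\tilde O(K^{-0.9})$. Therefore $\zeta_+'=c_0\zeta_++\tilde O(K^{-0.8})$, and $\zeta_+=(1+o(1))\zeta_+(0)e^{c_0s}$ up to $s_*$. At that point, which we call $t_*$ in the original clock,
$$\psi=(|\zeta_+|^2-|\zeta_-|^2)/\|\hat z\|^2\ge0.9.$$

Before $t_*$ we have $d(e^{2t})/ds=\|\hat z\|^2$, so $\rho_1\asymp e^{-2t}\asymp1/(1+s)$. Hence $I(t_*)=\int\sqrt{\rho_1}\,ds\le C\sqrt{\log K}$, and
$$\int_0^{t_*}\|\dot x_1\|\,dt\le C\int_0^{t_*} e^{-t}dt+C\int_0^{s_*}(|\zeta_+|+|\zeta_-|+\|N\|)\,ds\le C.$$

After $t_*$, (9) gives $d\psi/ds\ge c(1-\psi)-C\|N\|^2$, and $ds\ge dt/2$. Together with (13), this yields
$$\dot\rho_1\ge2(0.8-\rho_1),\qquad \|G_1\|\le Ce^{-c(t-t_*)}+CK^{-0.4}.$$
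So $\rho_1\ge c\min(t-t_*,1)$ and $I(t)\le C(\sqrt{\log K}+t-t_*)$. Since $\|\dot x_1\|\le\|G_1\|/\sqrt{\rho_1}$, claim (14) follows.

*Step 3: the local energy.* We have $\dot\xi=P_U^\perp G_1v_1/\sqrt{\rho_1}$ and
$$\dot E=-2\sum_{i\ge2}\operatorname{Re}\langle\mathcal A_i^*e_{\rm loc},\dot X_i\rangle-2\operatorname{Re}\langle\mathcal A_1^*e_{\rm loc},\dot\xi x_1^{\mathsf H}+\xi\dot x_1^{\mathsf H}\rangle.$$
By (11) and (12), all terms except the one with $\dot x_1$ have the form $-2\operatorname{Re}\langle a,a+b\rangle\le\|b\|^2/2$, where $\|b\|=\tilde O(K^{-1/2})$. Thus
$$\dot E\le\tilde O(n/K)+C\sqrt E\,\|\xi\|\|\dot x_1\|.$$
Let $\Xi(t)=\epsilon\beta+\max_{[t',t]}\sqrt E$. By (12), $\|\dot\xi\|\le C\Xi/\sqrt{\rho_1}$, so $\|\xi\|\le C\Xi(1+I)$. Also $\tilde O(nT/K)\le\epsilon^2\beta^2$, because $\beta^2\sim W^7/K$. Hence
$$\Xi(t)^2\le C\epsilon^2\beta^2+C\int_{t'}^t\Xi^2(1+I)\|\dot x_1\|.$$
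Gronwall's inequality and (14) give $\Xi\le e^{C\sqrt{\log K}}\epsilon\beta$. Both conclusions follow. □

Taking $t'=0$ and using (12), we obtain
$$\|G_i-\mathcal A_i^*(w-\hat y)\|=o(\nu W^{-2}),\qquad i\ge2,\quad t\le W^{-3}. \tag{15}$$
While all weak sources have $\|G_i\|\le2\nu$, we also have $\|\hat y\|\le Cn(\kappa^{-2}+\nu t)$. By continuity,
$$\|G_i/\nu-Y_i\|\le W^{-2},\qquad i\ge2,\quad t\le W^{-8}. \tag{16}$$
Both bounds hold for every choice of the weak initial directions.

## D THE WEAK SOURCES AND THE LOWER BOUND

We first show that the weak estimates turn toward the directions of Lemma 8.

**Lemma 10.** *At $t_0=W^{1/3}/(2n')$, every weak source satisfies*
$$\|(u_i,v_i)-\tilde z_i\|=\tilde O(W^{-1/2}),\qquad \rho_i=2\nu t_0\big(1+\tilde O(W^{-1/2})\big).$$

*Proof. Step 1: initial growth.* Let $\hat z_i=\kappa z_i$ and $s=\nu\kappa^2t$. Then
$$\hat z_i'=\frac{2}{\|\hat z_i\|^2}\mathcal D(G_i/\nu)\hat z_i=:\mathcal D_i\hat z_i+\Psi_i.$$
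Define $s_1$ by $e^{s_1}=\sqrt K/W^{3/2}$. This corresponds to $t=\tilde O(W^{-13})$, so (16) applies.

Condition on everything except the weak initial directions, collected in $z^0$. For $s\le s_1$, let $\mathcal G_s$ be the set of $z^0$ for which $\max_i\|\mathcal D_i\hat z_i\|\le W^{-1}\log^2K$ on $[0,s]$. On this set, $\|\hat z_i\|^2=2+\tilde O(1/W)$. Negating $z^0$ negates each weak $z_i$ and leaves all $X_k$ unchanged. Thus $\mathcal G_s=-\mathcal G_s$, and $\hat z_i(s)$ is odd.

Compare two trajectories started in $\mathcal G_s$, and let $D$ be the running maximum of $\max_{i\ge2}\|\Delta\hat z_i\|$. On this short interval $\rho_1\approx1$, so the equation for $z_1$ is $O(1)$-Lipschitz in $z_1$ and $\hat y$. Hence $\|\Delta z_1\|$ and $\|\Delta G_i\|$ are at most $Cn\kappa^{-2}D\le C\nu W^{-8}D$. It follows that $\|\Delta\Psi_i\|=\tilde O(D/W)$. Duhamel's formula now shows that $\hat z_i(s)$ is $2e^s$-Lipschitz on $\mathcal G_s$, and that
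$$\phi_i(s)=\hat z_i(s)-e^{s\mathcal D_i}\hat z_i(0)$$
is $\tilde O(e^s/W)$-Lipschitz there.

Apply Lemma 6 to each row of $\mathcal D_i$, using $\|\mathcal D_i\|_{\rm F}\le2\sqrt W$. At integer $s$ and at $s_1$, outside an event of probability $K^{-10}$, membership in $\mathcal G_s$ implies
$$\|\mathcal D_i\hat z_i(s)\|\le CW^{-1}\log K,\qquad \|\mathcal D_i\phi_i(s)\|=\tilde O(W^{-2}).$$
Since $\|\mathcal D_i\hat z_i\|'\le C\|\mathcal D_i\hat z_i\|+CW^{-2}$, the first bound extends membership by one unit of $s$. By induction, both bounds hold at $s_1$.

*Step 2: alignment.* From now on use the clock $ds=\nu\,dt/\rho_i$ for source $i$, in which $\hat z_i'=\mathcal D(G_i/\nu)\hat z_i$. Run it for $s_2=2\log W$. Here $\rho_i\le C\kappa^{-2}W^4$, so this ends at a time $t_i=\tilde O(W^{-9})$. By (16), the result is $e^{s_2\mathcal D_i}\hat z_i(s_1)+\tilde O(1)$.

For $s\le\log K$ we have $\|e^{s\mathcal D_i}z\|\le\|z\|+2se^s\|\mathcal D_iz\|$. Applied to $\hat z_i(0)$, for which $\|\mathcal D_i\hat z_i(0)\|=\tilde O(\sqrt{W/K})$, this gives $\|\phi_i(s_1)\|=O(1)$. Applied to $\phi_i(s_1)$, it gives $e^{s_2\mathcal D_i}\phi_i(s_1)=\tilde O(1)$. Since $e^{2(s_1+s_2)}=KW$, Lemma 8(a) shows that $z_i(t_i)$ is a positive multiple of $\tilde z_i+\tilde O(W^{-1/2})$.

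*Step 3: persistence.* Assume that $\max_i\|G_i/\nu-Y_i\|\le W^{-1/2}$ up to some time $t\in[W^{-8},t_0]$. By (16), this holds at $t=W^{-8}$. After $t_i$, a positive rescaling $z$ of $z_i$ solves $z'=(\mathcal D(G_i/\nu)-I)z$. The largest eigenvalue of this Hermitian matrix is at most $2W^{-1/2}$. By Lemma 8(b), the matrix maps $\tilde z_i$ to a vector of norm $\tilde O(W^{-1/2})$. So $z$ stays within $\tilde O(W^{-1/2})$ of $\tilde z_i$ for clock time $2\log\kappa=O(\log K)$.

This clock time is not exhausted, because $d\log\rho_i/ds=2+o(1)$ while $\kappa^{-2}\le\rho_i\le1$. By (11), $\rho_i(t)=2\nu t(1+\tilde O(W^{-1/2}))$. Absorbing the relative error into $u_i$ and applying Lemma 8(c), we find
$$\hat y=\frac{2n't}{W}\big(w+\tilde O(\nu)\big). \tag{17}$$
Hence $\|\mathcal A_i^*\hat y\|=\tilde O(\nu W^{-2/3})$. With (15), this improves the assumed bound, which therefore holds up to $t_0$. □

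Beyond $t_0$ we stop following individual directions. A single monotone quantity shows that the fit becomes nearly complete.

**Lemma 11.** *Unless the flow ceases to exist earlier, there is a time $t_1\le W^{-3}$ with $\|w-\hat y(t_1)\|^2\le2W^{-1/4}\beta^2$.*

*Proof.* Let $\bar\nu=(1+W^{-3})\nu$, so that $\|\mathcal A_i^*w\|\le\bar\nu$. Define
$$R=\frac{\bar\nu}{\beta^2}\Big(n'\sum_{i\ge2}\rho_i^2\Big)^{1/2},\qquad \theta_1=\frac{\operatorname{Re}\langle w,\hat y\rangle}{\beta^2},\qquad \theta_2=\frac{\|\hat y\|^2}{\beta^2}.$$
Cauchy–Schwarz gives $\theta_1\le R$. The relative misfit is $\varphi=\|w-\hat y\|^2/\beta^2=1-2\theta_1+\theta_2$. Consider the normalized gap
$$\Gamma=\frac{\varphi-(1-R)^2}{R^2}=\frac{2(R-\theta_1)+\theta_2}{R^2}-1.$$

*Step 1: the initial gap.* At $t_0$, Lemma 10 and (17) give $R\sim W^{-2/3}$ and $\theta_2/R^2=1+\tilde O(W^{-1/2})$. The matrix $(1+W^{-3})I-\mathcal D_i$ is positive semidefinite. The triangle inequality for its seminorm, with Lemmas 8(b) and 10, gives $\operatorname{Re}u_i^{\mathsf H}Y_iv_i\ge1-\tilde O(1/W)$. The mean and the root mean square of the $\rho_i$ agree to relative order $\tilde O(1/W)$. Thus $R-\theta_1=\tilde O(R/W)$, and $\Gamma(t_0)=\tilde O(W^{-1/3})$.

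*Step 2: monotonicity.* Let
$$\mathsf v=(G_iv_i,G_i^{\mathsf H}u_i)_{i\ge2}\big/(\sqrt{2n'}\,\bar\nu),$$
and define $\mathsf v_0$ in the same way with $\mathcal A_i^*(w-\hat y)$ in place of $G_i$. By (15), $\|\mathsf v-\mathsf v_0\|\le W^{-2}$. Let $\mathsf r$ be the unit vector along $(\rho_iu_i,\rho_iv_i)_{i\ge2}$. In the clock $s=2n'\bar\nu^2t/\beta^2$, with real inner products, (11) gives
$$R'=\langle\mathsf r,\mathsf v\rangle,\qquad \varphi'=-2\langle\mathsf v_0,\mathsf v\rangle,\qquad \langle\mathsf r,\mathsf v_0\rangle=(\theta_1-\theta_2)/R.$$
The components of $\mathsf v_0$ and $\mathsf v$ orthogonal to $\mathsf r$ have inner product at least $-W^{-4}/4$. Hence $\varphi'\le-2R'(\theta_1-\theta_2)/R+W^{-4}$. Differentiating $\Gamma$ now gives
$$\Gamma'\le-\frac{2R'(R-\theta_1)}{R^3}+\frac{W^{-4}}{R^2}. \tag{18}$$
Moreover, $\theta_1-\theta_2=2R-\theta_1-(1+\Gamma)R^2$, so
$$R'\ge1-(1+\Gamma)R-W^{-2}. \tag{19}$$

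*Step 3: saturation.* Put $\epsilon=W^{-1/4}$. While $\Gamma\le\epsilon$ and $R\le1-3\epsilon$, (19) gives $R'\ge\epsilon$, and then (18) gives $\Gamma'\le CW^{-8/3}$. So $R$ reaches $1-3\epsilon$ within clock time $1/\epsilon$, before $\Gamma$ can reach $\epsilon$. This takes real time $O(W^{5/4}/n)=o(W^{-3})$. At that moment $\varphi\le9\epsilon^2+\epsilon\le2\epsilon$. □

*Proof of Theorem 1.* Up to time $W^{-3}$, Lemma 9 gives $\|\xi\|\le K^{o(1)}W^{-3}\beta$. With Lemma 11, this yields $\sqrt{E(t_1)}\le2W^{-1/8}\beta$. Apply Lemma 9 again, from $t_1$, with $\epsilon=2W^{-1/8}$. Since $T\sim W^{1/10}$, we obtain $\|\xi\|=o(\beta)$ on $[0,T]$ and $\sqrt E=o(\beta)$ on $[t_1,T]$. Therefore
$$\|X_1-X_1^\star\|_{\rm F}\ge\|P_U^\perp g\|-\|\xi\|\|x_1\|=(1-o(1))W^{7/2}K^{-1/2}.$$
On $[t_1,T]$ we also have $\|w-\hat y\|=o(\beta)$. Hence $\bar\nu\sum_{i\ge2}\rho_i\ge\operatorname{Re}\langle w,\hat y\rangle\sim W\nu^2$, and some weak source has $\rho_i\ge\nu W^{-4}/2\ge W^9\kappa^{-2}/2$. Both inequalities in (5) follow, with room to spare. □

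*Proof of Corollary 2.* Both (3) and (4) commute with the rescaling $(h_i,x_i)\mapsto(ch_i,x_i/c)$, $c>0$. We may therefore apply Theorem 1 conditionally on $r_i^2=\|h_i^0\|\|x_i^0\|$. These radii meet its hypothesis with probability $1-o(1)$.

We next show that the flow almost surely exists on $[0,T]$, by a volume argument in the style of Aizenman (1978). Fix the data and a compact set of initial points with nonzero factors. The loss decreases, so $|\dot\rho_i|$ is bounded and the trajectories stay in a bounded set. The field (4) has bounded divergence. Indeed, the derivative of $\dot h_i$ in $h_i$ is $-B^{\mathsf H}\operatorname{diag}(|A_iv_i|^2)B$, and similarly for $x_i$.

The function $\sum_i1/\rho_i$ is locally integrable. By change of variables, its time integral is finite along almost every trajectory. If some $\rho_i$ reached zero, the bound on $|\dot\rho_i|$ would make this integral infinite. So the flow exists almost surely.

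The undamped iteration is Euler's method for (4), and thus converges to it uniformly on $[0,T]$, almost surely, as $\eta\to0$. The slack in (5) gives the corollary. □

## E UNIFORM CONTROL OF THE FLUCTUATIONS

We now work under the hypotheses of Theorem 3 and reuse letters from Appendices B–D. Put $\tau_i=\sigma_i^2$ and $\delta=\sqrt{K/m}\le M^{-C_0/2}$. If $\tau_i=0$, take $u_i^\star$ and $v_i^\star$ to be impulses. Write $a\preceq b$ if $a\le M^Cb$ for a numerical $C$ independent of $C_0$. Then $n,T,\log(m/\varepsilon)\preceq1$. We choose $C_0$ last, so that $M^C\sqrt\delta$ is as small as needed.

The fluctuation in the gradient of source $i$ is
$$N_i=G_i-(X_i^\star-X_i)=\sum_jN_{ij},\qquad N_{ij}=e_jb_ja_{ij}^{\mathsf H}-b_jb_j^{\mathsf H}(X_i^\star-X_i).$$
Call $u_i^\star,u_i^0,v_i^\star,v_i^0$ the *anchors*. For a filter set $\|h\|_\diamond=\sqrt m\|Bh\|_\infty$, and for a signal of source $i$ set $\|x\|_\diamond=\max(\|x\|,\|A_ix\|_\infty)$.

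**Lemma 12.** *With probability at least $1-m^{-8}$, the following hold.*

*(a) $\|A_i\|\le3\sqrt m$, $\|a_{ij}\|\le2\sqrt K$, and every anchor has $\diamond$-norm $\preceq1$. Also $|u_i^{\star\mathsf H}u_i^0|,|v_i^{\star\mathsf H}v_i^0|\le1/100$.*

*(b) $|Q_{ik}|\preceq\delta$ if two arguments are anchors and the other two are arbitrary unit vectors.*

*(c) If $\chi$ in (8) is formed from two anchors, then $\|P\operatorname{diag}(\chi)P\|_{\infty\to\infty}\preceq\delta$.*

*(d) $\|\mathcal A_i^*\omega\|\preceq\delta\varepsilon$, and $\sqrt m\|P(\omega\odot A_iv)\|_\infty\preceq\delta\varepsilon$ for anchors $v$.*

*Proof.* Parts (a) and (d) are Gaussian and spherical tail bounds, using $\sum_j|P_{lj}|^2=\delta^2$.

For (b), condition on the anchors. The supremum over the free arguments is the norm of a sum of $m$ independent centered matrices. In each summand, a filter anchor contributes a scalar $\preceq m^{-1/2}$ and a signal anchor contributes a standard Gaussian. A free filter contributes $b_j$, and a free signal contributes a sensing vector. In every case the summands have subexponential norm $\preceq K/m$, and $\sum b_jb_j^{\mathsf H}=I$ gives matrix variance $\preceq K/m$. Matrix Bernstein proves (b).

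For (c), (7) gives $(\sum_j|P_{lj}P_{jk}|^2)^{1/2}\le C\delta/(m/K+|l-k|)$. Apply Bernstein's inequality to each entry and sum over $k$. □

Part (a) and Cauchy–Schwarz also give a crude bound. For any ordering $f_1,\dots,f_4$ of the four arguments,
$$|Q_{ik}|\le C\|f_1\|_\diamond\|f_2\|_\diamond\|f_3\|\|f_4\|. \tag{20}$$

A direct leave-one-out comparison would amplify errors whenever a source leaves its saddle. We avoid this by prescribing all scalar coefficients in advance and treating all prescriptions at once.

**Definition 1** (Plans). *Let $\ell_i^t=\lambda_t/(\lambda_t+\tau_i)$. A plan of length at most $T$ specifies, for each source $i$ and time $t$, a number $\rho\ge0$ and scalars $\mathsf a,\mathsf b,\mathsf a',\mathsf b'$ and $\mathsf c^{t,s},\mathsf c'^{t,s}$ $(s<t)$. The scalars have modulus at most $M$, and*
$$\rho\ell_i^t,\quad |\rho\,\mathsf a\overline{\mathsf a'}-\tau_i|,\quad \rho|\mathsf a\mathsf b'|,\quad \rho|\mathsf b\mathsf a'|,\quad \rho|\mathsf b\mathsf b'|\ \le\ M\lambda_t.$$
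*Its trajectory is defined recursively by $X_i^t=\rho u_i^tv_i^{t\mathsf H}$ and*
$$\begin{aligned}u_i^t&=\mathsf a u_i^\star+\mathsf b u_i^0+\ell_i^t\xi_i^t,&\xi_i^t&=\sum_{s<t}\mathsf c^{t,s}N_i^sv_i^s/\lambda_s,\\ v_i^t&=\mathsf a'v_i^\star+\mathsf b'v_i^0+\ell_i^t\zeta_i^t,&\zeta_i^t&=\sum_{s<t}\mathsf c'^{t,s}N_i^{s\mathsf H}u_i^s/\lambda_s.\end{aligned}$$
*The vectors $u_i^t,v_i^t$ need not have unit norm.*

**Lemma 13.** *With probability at least $1-m^{-7}$, every plan satisfies the following for all $i,t$.*

*(a) $\|\xi_i^t\|_\diamond+\|\zeta_i^t\|_\diamond\preceq\delta$ and $\|N_i^tv_i^t\|+\|N_i^{t\mathsf H}u_i^t\|\preceq\delta\lambda_t$.*

*(b) If $\lambda_t\ge\tau_i$, then*
$$|u_i^{\star\mathsf H}N_i^tv_i^t|+|v_i^{\star\mathsf H}N_i^{t\mathsf H}u_i^t|\preceq\delta\lambda_t\Big(K^{-1/2}+\max_{s\le t}(|\mathsf a_i^s|+|\mathsf a_i'^s|)\Big).$$

*Proof.* Plans form a deterministic bounded set of dimension $O(nT^2)$. On bounded states, one step of the recursion is $(m/\varepsilon)^C$-Lipschitz in the plan and the earlier states. It therefore suffices to treat nets of mesh $(\varepsilon/m)^{C'T}$, whose log-cardinality is $\preceq1$.

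*Step 1: stability.* Let $\Phi^t$ map $(\xi_i,\zeta_i)_i$ to $(N_iv_i,N_i^{\mathsf H}u_i)_i/\lambda_t$. Test a component against a unit vector and expand. Apart from the noise term, which Lemma 12(d) controls, we get $O(n)$ values of $Q$ with coefficients $\preceq1$. One argument is the test vector. Each of the other three is an anchor or one of the perturbations $\xi,\zeta$.

Lemma 12(b) gives $\|\Phi^t(0)\|\preceq\delta$. Now change one perturbation argument, within the set where all $\diamond$-norms are at most $\vartheta\le1$. If the two remaining arguments are anchors, use Lemma 12(b). Otherwise use (20). On this set, in Euclidean norms,
$$\operatorname{Lip}(\Phi^t)\preceq\delta+\vartheta. \tag{21}$$
On the same set $|e_j|\preceq\lambda_t/\sqrt m$, so the summands $N_{ij}$ with a fixed $j$ contribute $\preceq\sqrt K/m$ to $\Phi^t$.

*Step 2: incoherence.* Run the same plan with the summands $N_{ij}$ of sample $j$ deleted for all $i$. The resulting $(\xi^{(j)},\zeta^{(j)})$ is independent of $a_{1j},\dots,a_{nj}$. By a union bound, $|a_{ij}^{\mathsf H}\zeta_i^{t,(j)}|\preceq\|\zeta_i^{t,(j)}\|$ for all $i,j,t$ and all plans in the net.

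Assume inductively that, before time $t$, all full and deleted-sample perturbations have $\diamond$-norm at most $\sqrt\delta$. Since $T\preceq1$, (21) gives for all $s\le t$
$$\|(\xi^s,\zeta^s)\|\preceq\delta,\qquad \|(\xi^s,\zeta^s)-(\xi^{s,(j)},\zeta^{s,(j)})\|\preceq\sqrt K/m.$$
The difference thus has $\diamond$-norm $\preceq\delta^2$. Combining this with the preceding paragraph gives $\|\zeta_i^s\|_\diamond\preceq\delta$.

Next, $BN_iv_i/\lambda$ consists of a noise term and terms $P(\chi\odot Bh)$ with $\|h\|_\diamond\preceq1$. If $\chi$ is formed from anchors, use Lemma 12(c). Otherwise it contains some $\zeta$, so $\|\chi\|_\infty\preceq\delta$ and (7) applies. The noise term is handled in the same way with Lemma 12(d). Hence $\|\xi_i^t\|_\diamond\preceq\delta$. This closes the induction and proves (a).

*Step 3: the signal direction.* Fix $i,t$ with $\lambda_t\ge\tau_i$. Let $\phi$ be either inner product in (b), divided by $\lambda_t$. Condition on everything except $(u_i^0,v_i^0)$, and let $\mathcal G$ be the set of its values for which Lemma 12 and part (a) hold. This set is symmetric.

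Compare two points of $\mathcal G$ at distance $D$, under the same plan. In each expansion, first change the perturbations and then the anchors, one argument at a time. By (21), (20) and Lemma 12(d), the perturbations differ by $\preceq D$.

In $\phi$, changing the perturbations therefore costs $\preceq\delta D$. When an anchor is changed, the test vector is an anchor common to both configurations. If one of the two remaining arguments is also an anchor, Lemma 12(b) applies in its configuration. Otherwise both are perturbations, and (20) applies. The cost is again $\preceq\delta D$. So $\phi$ has Lipschitz constant $\preceq\delta$ on $\mathcal G$.

Suppose first that $\mathsf a_i^s=\mathsf a_i'^s=0$ for all $s\le t$. Negating $(u_i^0,v_i^0)$ then negates $(u_i^s,v_i^s)$ and leaves all $X_k^s$ unchanged. Thus $\phi$ is odd. Lemma 6 and a union bound over a net of such plans give $|\phi|\preceq\delta/\sqrt K$.

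For a general plan, setting these coefficients to zero gives another plan of length $t$, because $\tau_i\le\lambda_s$. Also $\rho_i^s\preceq\lambda_s$ at these times. The same comparison shows that $\phi$ changes by $\preceq\delta\max_s(|\mathsf a_i^s|+|\mathsf a_i'^s|)$. This proves (b). □

## F THE DAMPED DYNAMICS

It remains to show that Algorithm 1 follows a plan. Fix a source and drop its index. Put $d=\lambda+\rho$ and $\gamma=\eta/(d-\eta\rho)\in[\eta/d,2\eta/d]$. With $H=X^\star+N$, the update (3) becomes
$$u^+=\frac{u+\gamma Hv}{c},\qquad v^+=\frac{v+\gamma H^{\mathsf H}u}{c'},\qquad \rho^+=\rho(1-\eta\rho/d)^2cc', \tag{22}$$
where $c,c'$ normalize the vectors. Let $c_{s,t}$ be the product of the factors $c$ over steps $s,\dots,t-1$. Unrolling (22) gives the form in Definition 1, with
$$\mathsf a^t=\sum_{s<t}\frac{\gamma_s\tau q^s}{c_{s,t}},\qquad \mathsf b^t=\frac1{c_{0,t}},\qquad \mathsf c^{t,s}=\frac{\gamma_s\lambda_s}{c_{s,t}\ell^t}, \tag{23}$$
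and symmetric formulas for the primed coefficients.

The initial overlaps $p^0,q^0$ have independent uniform phases. With probability $1-O(M^{-3})$, their moduli lie in $[M^{-2},M]K^{-1/2}$ and the angle between them is at most $\pi-M^{-4}$. Rotating both by a common phase, we may then assume
$$\operatorname{Re}p^0,\operatorname{Re}q^0\ge M^{-7}K^{-1/2},\qquad |p^0|,|q^0|\le MK^{-1/2}. \tag{24}$$

**Lemma 14.** *Assume (24) and $|p^0|,|q^0|\le1/100$. Let $t\le T$. Suppose that at all earlier times the two bounds on $N$ in Lemma 13 hold with "$\le\sqrt\delta$" in place of "$\preceq\delta$". Then $\|X^t-X^\star\|_{\rm F}\le6\lambda_t$, and the coefficients (23) satisfy Definition 1 at time $t$.*

*Proof.* All assertions concern times up to $t$. Let $t_2$ be the first time with $\lambda<\tau$. Before $t_2$,
$$\rho^+\le\rho\big(1+\eta(2\lambda-\rho)/d\big)^2.$$
Treating $\rho\le3\lambda$ and $3\lambda\le\rho\le4\lambda$ separately shows that $\rho\le4\lambda$ through $t_2$. This gives the error bound at those times.

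If $\tau>0$, the window $\tau\le\lambda\le2\tau$ contains at least $\Lambda/(2\eta)$ steps. In it,
$$\eta/10\le\gamma\tau\le2\eta. \tag{25}$$
We divide the window into thirds.

*Step 1: escape.* Let $\hat u=c_{0,s}u^s$ and $\hat v=c'_{0,s}v^s$, with overlaps $\hat p,\hat q$. With $\varrho=\|\hat u\|/\|\hat v\|$,
$$\hat p^+=\hat p+\gamma\tau\varrho\,\hat q+\text{error},\qquad \hat q^+=\hat q+\gamma\tau\varrho^{-1}\hat p+\text{error}. \tag{26}$$
Let $t_1$ be the first time with $\max(|\hat p|,|\hat q|)\ge1/10$. Through $\min(t_1,t_2)$, both overlaps are at most $1/9$, and the orthogonal components move by $O(T\sqrt\delta)$. So $\|\hat u\|,\|\hat v\|,\varrho^{\pm1}\in[0.99,1.01]$. By (23) and the second hypothesis on $N$, the errors in (26) are $\preceq\sqrt\delta\,(K^{-1/2}+\max(|\hat p|+|\hat q|))$, the maximum being over the past.

Let $(\pi,\pi')$ solve (26) with the same coefficients, without errors, from $(K^{-1/2},K^{-1/2})$. Both coordinates are nondecreasing, and by induction they stay within a factor two of each other. As long as $|\hat p|\le2M\pi$ and $|\hat q|\le2M\pi'$, the errors are $\preceq\sqrt\delta\min(\pi,\pi')$. The recursion has nonnegative coefficients, so their accumulated effect is $\preceq\sqrt\delta\,(\pi,\pi')$, coordinatewise. By (24), the two upper bounds persist, and
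$$\operatorname{Re}\hat p\ge M^{-7}\pi/2.$$
By (25), $\pi+\pi'$ grows by a factor $e^{c\Lambda}\ge m$ during the first third of the window. Hence $t_1$ occurs by the end of that third.

Subtracting the equations in (26) gives
$$|\hat p^+-\hat q^+|\le(1-\gamma\tau)|\hat p-\hat q|+0.003\gamma\tau+O(\sqrt\delta).$$
Thus $|\hat p-\hat q|\le0.021$ at $t_1$, and so $\psi\ge1/200$ there.

*Step 2: alignment.* Let $\tau'=\operatorname{Re}u^{\mathsf H}Hv$. In (22), the directions take a tangential step of size $\gamma/(1+\gamma\tau')$ along
$$(Hv-\tau'u,\ H^{\mathsf H}u-\tau'v)=\tau\nabla\psi+O(\sqrt\delta\lambda),$$
and are then normalized. When $\gamma\tau\le2\eta$ and $\eta$ is small, Taylor's formula gives
$$\psi^+\ge\psi+\tfrac14\gamma\tau\|\nabla\psi\|^2-C\gamma\sqrt\delta\lambda\big(\|\nabla\psi\|+\gamma\sqrt\delta\lambda\big).$$
The loss per step is $O(\sqrt\delta)$, so $\psi\ge1/300$ between $t_1$ and $t_2$. Whenever $\psi\ge1/300$ and (25) holds, (9) and Young's inequality give
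$$1-\psi^+\le(1-c\eta)(1-\psi)+C\eta\delta(\lambda/\tau)^2.$$
By the end of the second third,
$$1-\psi\le10^{-4}(\lambda/\tau)^2. \tag{27}$$
This bound persists as long as (25) holds, since $\lambda$ decays only at rate $\eta/\Lambda$.

*Step 3: amplitude.* After $t_1$, we have $c,c'\ge1+\gamma(\tau\psi-\sqrt\delta\lambda)$. With Step 1, this shows that all partial products of $c$ or of $c'$ before $t_2$ are at least $1/2$. Since $1/\rho^+\le(1/\rho+3\eta/\lambda)/(cc')$, we get $1/\rho\le C(r^{-2}+\Lambda/\lambda)$. In particular, $\rho\ge\tau m^{-7}$ in the window.

Under (27), $|\tau'-\tau|$ and the larger tangential block in Step 2 sum to at most $\lambda/50$. Therefore $\sqrt{\rho^+/\rho}=1+\eta(\tau-\rho+\epsilon)/d$ for some $|\epsilon|\le\lambda/50$. When $d\ge\tau$, this gives
$$\rho^+-\tau=(1-\theta)(\rho-\tau)+\theta\epsilon,\qquad \eta\rho/d\le\theta\le3\eta\rho/d.$$
So $\rho$ grows geometrically until it exceeds $\tau/2$, and then contracts toward $\tau$. Within $O(\eta^{-1}\log m)$ steps, hence within the last third,
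$$|\rho-\tau|\le\lambda/10. \tag{28}$$
The recursion preserves (28), and (28) implies $d\ge\tau$ and (25). Thus (25), (27) and (28) persist together at all later times. They give $\|X-X^\star\|_{\rm F}\le\lambda/5$.

*Step 4: the plan conditions.* After $t_2$ we have $c,c'\ge1+\eta/20\ge\lambda/\lambda^+$. Hence $c_{s,t}\ge\ell^s/(C\ell^t)$ for all $s<t$. Also $\gamma_s\lambda_s\le C\ell^s$. By (23), $|\mathsf b^t|,|\mathsf c^{t,s}|\le C$, so $\|\xi^t\|\le CT\sqrt\delta$. Since $\|u^t\|=1$, this also gives $|\mathsf a^t|\le C$. The primed coefficients obey the same bounds.

Finally, $\rho\ell^t\le C\lambda_t$, so deleting $\xi^t$ and $\zeta^t$ changes $X^t$ by at most $\lambda_t$. The anchors of the source are nearly orthonormal on each side. The four remaining conditions in Definition 1 thus follow from $\|X^t-X^\star\|_{\rm F}\le6\lambda_t$. □

*Proof of Theorem 3.* Intersect the events of Lemmas 12 and 13 with (24) for all sources. The failure probability is at most $1/M$. At time zero the iterate follows a plan. If the iterates follow a plan through time $t-1$, Lemma 13 supplies the hypotheses of Lemma 14 for every source. That lemma gives (6) at time $t$ and extends the plan. Induction completes the proof. □

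*Proof of Corollary 5.* At time $T$, every source has passed its time $t_2$ and satisfies (27) and (28). Suppose these bounds hold at some $t\ge T$. Up to a common phase, $(u_k,v_k)$ is within $C\lambda_t/\tau_k$ of $(u_k^\star,v_k^\star)$. Thus $X_k-X_k^\star$ equals $u_k^\star x^{\mathsf H}+hv_k^{\star\mathsf H}$ with $\|h\|,\|x\|\le C\lambda_t$, plus a remainder of norm at most $C\lambda_t^2/\tau_k$.

Replace $(u_i,v_i)$ by the anchors in $N_iv_i$ and $N_i^{\mathsf H}u_i$. Lemma 12(b) bounds the linear terms. Since $\|\mathcal A_k(Z)\|^2\le4K\|Z\|_{\rm F}^2$, the remainders are bounded directly, and
$$\|N_iv_i\|+\|N_i^{\mathsf H}u_i\|\le M^C\delta\lambda_t+CnK\lambda_t^2/\min_k\tau_k\le\sqrt\delta\,\lambda_t.$$
This is the only input needed in Steps 2 and 3 of Lemma 14 to preserve (27) and (28). They therefore hold for all $t\ge T$. □
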